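\documentclass[11pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[small]{caption}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\def\A{\mathcal{A}}
\def\idle{{\tt idle}}
\newcommand{\etal}{{et~al.}}

\title{On Fence Patrolling: Five Agents Outperform the Runners Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that $k$ agents, each with its own speed limit, patrol a fence
forever and wish to minimize the \emph{idle time}, the longest time for
which a point of the fence goes unvisited. For a closed fence that may
be traveled in one direction only, Czyzowicz et al.\ (2011) proposed the
``runners'' algorithm $\A_2$ and showed that it is optimal for
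$k\leq 4$. Dumitrescu, Ghosh and T\'oth (2014) beat it by an
unspecified margin with $32$ agents, and Kawamura and Soejima beat it by
a factor of $1.05$ with $122$ agents.

We prove the following.
(i) Five agents of speeds $1,1/2,\ldots,1/5$ beat $\A_2$ by a factor of
$13/12$. Hence $\A_2$ is optimal for all speed settings of $k$ agents if
and only if $k\leq 4$.
(ii) On an open fence, if the number of agents is unrestricted and their
speed limits differ by a factor of at most $s$, then the infimum of the
ratio between the idle time of a schedule and that of the
partition-based algorithm is exactly $(s+1)/(2s)$. Our schedules match a
lower bound of Haeupler et al.\ for every $s\geq 1$.
\end{abstract}

\section{Introduction} \label{sec:intro}

A team of $k$ mobile agents $a_1,\ldots,a_k$ with maximum speeds
$v_1\geq\ldots\geq v_k>0$ has to keep watch over a \emph{fence} of
length $\ell$. The fence is either a line segment (an \emph{open} fence)
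or a circle (a \emph{closed} fence). Agents may slow down, stop, and
pass one another. A schedule for the team is judged by its \emph{idle
time}, the longest time that a point has to wait for a visit. The
problem of minimizing the idle time is due to
Czyzowicz~\etal~\cite{CGKK11}, who also proposed two natural algorithms.

The \emph{partition-based} algorithm $\A_1$ gives each agent a private
piece of the fence, of length proportional to its speed, on which it
shuttles. Its idle time is $2\ell/\sum_{i=1}^k v_i$.

The \emph{runners} algorithm $\A_2$ is meant for the
\emph{unidirectional} circle, on which all motion is clockwise. It picks
an index $r$ that maximizes $rv_r$, spaces $a_1,\ldots,a_r$ evenly, and
lets them run at the common speed $v_r$. Its idle time is
$\ell/\max_i iv_i$. If the speeds are scaled so that $\max_i iv_i=1$,
then $v_i\leq 1/i$ for all $i$. Thus, for a given $k$, the largest gain
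over $\A_2$ occurs for the \emph{harmonic} speeds $v_i=1/i$;
see~\cite{HKMPP19,KS20}.

\paragraph{Historical perspective.}
Czyzowicz~\etal~\cite{CGKK11} proved that $\A_2$ is optimal on the
unidirectional circle for $k\leq 4$, and conjectured that it is optimal
for all $k$. Dumitrescu, Ghosh and T\'oth~\cite[Theorem~1]{DGT14}
refuted the conjecture: $32$ agents of harmonic speeds can patrol a
circle of length $1$ with an idle time slightly below $1$. By a computer
search, Kawamura and Soejima~\cite{KS20} reached the idle time $1/1.05$
with $122$ agents. Haeupler~\etal~\cite{HKMPP19} showed that for
sufficiently large $k$, any $k$ agents can achieve the idle time
$33\,\ell\ln(\log_2 k)/\sum_i v_i$, so the gain over $\A_2$ is
unbounded as $k\to\infty$. These results leave open whether $\A_2$ is
optimal for $5\leq k\leq 31$. We settle this question; the asymptotic
behavior on the circle is not studied here.

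On an open fence, let $\rho$ be the ratio between the idle time of a
schedule and that of $\A_1$ for the same agents. Kawamura and
Kobayashi~\cite{KK15} found the first schedule with $\rho<1$, namely
$\rho=41/42$. With agents of speeds $1$ and $5$,
Dumitrescu~\etal~\cite[Theorem~3]{DGT14} brought $\rho$ arbitrarily
close to $24/25$. By letting the \emph{speed ratio} $s=v_1/v_k$ grow,
Kawamura and Soejima~\cite{KS20} approached $2/3$, and
Haeupler~\etal~\cite{HKMPP19} approached the limit $1/2$. The latter
authors also proved~\cite[Theorem~2.1]{HKMPP19} that if a segment of
length $\ell$ is patrolled with idle time at most $1$, then
\begin{equation} \label{eq:HKMPP}
\ell\leq\sum_{i=1}^k \frac{v_1v_i}{v_1+v_i}.
\end{equation}
This gives $2\rho\geq 1+1/s$, whereas their schedules achieve
$2\rho=1+(7+o(1))/s$ as $s\to\infty$.

\paragraph{Notation and terminology.}
We use the model of~\cite{DGT14}. A segment of length $\ell$ is
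identified with $[0,\ell]$, and a circle of length $\ell$ with
$\RR/\ell\ZZ$; the \emph{unit} circle has $\ell=1$. A \emph{schedule}
prescribes for each agent $a_i$ a continuous motion of speed at most
$v_i$ over the times $t\geq 0$. Its idle time $I$ is the supremum of the
lengths of the open time intervals in which some point receives no
visit, and $\idle(\A)$ is the idle time obtained by algorithm $\A$. It
is convenient to construct schedules for all $t\in\RR$; discarding the
negative times does not increase the idle time. Two agents \emph{meet}
when they are at the same point at the same time.

\paragraph{Our results.}
\begin{enumerate}

\item The unidirectional unit circle.

(i) Five agents of harmonic speeds have a periodic schedule with idle
time at most $12/13$, while $\idle(\A_2)=1$. This reduces the number of
agents in~\cite{DGT14} from $32$ to $5$, and it also beats the idle time
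obtained in~\cite{KS20} with $122$ agents. See Theorem~\ref{thm:five},
Section~\ref{sec:uni}.

(ii) The number five is the smallest possible: $\A_2$ is optimal for all
speed settings of $k$ agents exactly when $k\leq 4$. See
Theorem~\ref{thm:threshold}, Section~\ref{sec:uni}.

(iii) For five agents of harmonic speeds, $12/13$ is the least idle time
among the schedules in which $a_2$ meets $a_1$ or $a_3$ at arbitrarily
late times. We do not prove that it is the least among all schedules.
See Proposition~\ref{prop:tight}, Section~\ref{sec:uni}.

\item The open fence.

(i) For every $s\geq 1$, the infimum of $\rho$ over all schedules with
any number of agents and speed ratio at most $s$ equals $(s+1)/(2s)$.
For the speeds $1$ and $5$ used in~\cite{DGT14}, this replaces $24/25$
by the optimal constant $3/5$.

(ii) For every fixed list of speeds, the bound~\eqref{eq:HKMPP} is tight
up to a factor $1-O(1/\sqrt N)$ when $N$ copies of each agent are
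available. See Theorem~\ref{thm:open}, Section~\ref{sec:open}, for both
statements.

\end{enumerate}

\section{Unidirectional Circle Patrolling} \label{sec:uni}

\paragraph{A counterexample with five agents.}
In the schedule of~\cite{DGT14}, agent $a_1$ circles at full speed, and
the other agents supply one visit to each point between any two visits
of $a_1$. We also fill the gaps left by a reference agent, but we give
this role to $a_2$. Two consecutive visits of $a_2$ are a little more
than two idle times apart, so two further visits are needed between
them, an early one and a late one. Agent $a_1$ is always present and
normally supplies one of the two, while $a_3,a_4,a_5$ take turns in
supplying the other. Thus $a_1$ never laps $a_2$, and its average speed
is below $1/2$. It uses its full speed only in short sprints, to change
from the late visit to the early one.

We multiply lengths and times by $13$, so that all data are integers.

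\begin{lemma} \label{lem:table}
Five agents of speeds $v_i=1/i$, $i=1,\ldots,5$, can patrol the
unidirectional circle of length $13$ by a periodic schedule with idle
time at most $12$.
\end{lemma}

\begin{table}[tb]
\centering
\small
\[
\setlength{\arraycolsep}{3.5pt}
\begin{array}{c|c|cccc|c|l|l}
z & T_2(z) & T_1(z) & T_3(z) & T_4(z) & T_5(z) & T_2(z+13)
  & \text{order} & \text{largest gaps}\\ \hline
{[0,3]}   & 2z-2   & 2z+14 & -     & 4z+2   & -      & 2z+26 & 4,1   & 10,12,12\\
{[3,5]}   & 3z-5   & 2z+14 & -     & 4z+2   & -      & 2z+26 & 4,1   & 12,6,12\\
{[5,6]}   & 2z     & 2z+14 & -     & 4z+2   & 5z-15  & 2z+26 & 5,4,1 & 3,12,2,12\\
{[6,8]}   & 2z     & z+20  & -     & 4z+2   & 5z-15  & 2z+26 & 5,1,4 & 9,11,6,12\\
{[8,10]}  & 2z     & 2z+12 & -     & 4z+2   & 5z-15  & 2z+26 & 1,4   & 12,10,8\\
{[10,13]} & 2z     & 2z+12 & -     & -      & 5z-15  & 2z+26 & 1,5   & 12,12,11\\ \hline
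{[13,17]} & 2z     & 3z+1  & 3z-11 & -      & -      & 3z+13 & 3,1   & 6,12,12\\
{[17,23]} & 2z     & 2z+18 & 3z-11 & -      & -      & 2z+30 & 3,1   & 12,12,12\\
{[23,26]} & 2z     & 2z+18 & 3z-11 & 4z-46  & -      & 2z+30 & 4,3,1 & 6,12,6,12\\
{[26,29]} & 3z-26  & z+44  & 3z-11 & 4z-34  & 5z-75  & 3z+4  & 5,3,4 & 9,12,6,12\\
{[29,30]} & 3z-26  & 3z-14 & 3z-11 & 4z-34  & -      & 2z+33 & 1,3,4 & 12,3,7,9\\
{[30,32]} & 2z+4   & 2z+16 & 3z-11 & 4z-34  & -      & 2z+33 & 1,3,4 & 12,5,9,7\\
{[32,39]} & 2z+4   & 2z+16 & 3z-11 & -      & -      & 2z+33 & 1,3   & 12,12,12\\
{[39,42]} & 3z-35  & 3z-23 & 3z-11 & -      & -      & 2z+33 & 1,3   & 12,12,5\\ \hline
{[42,45]} & 2z+7   & 2z+21 & -     & -      & 5z-117 & 2z+33 & 5,1   & 11,12,12\\
{[45,47]} & 2z+7   & 2z+21 & -     & 4z-79  & 5z-117 & 2z+33 & 4,1   & 8,10,12\\
{[47,49]} & 2z+7   & z+68  & -     & 4z-79  & 5z-117 & 2z+33 & 4,1,5 & 12,6,11,9\\
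{[49,50]} & 2z+7   & 2z+19 & -     & 4z-79  & 5z-117 & 2z+33 & 1,4,5 & 12,2,12,3\\
{[50,52]} & 2z+7   & 2z+19 & -     & 4z-79  & -      & 4z-67 & 1,4   & 12,6,12\\
{[52,55]} & 2z+7   & 2z+19 & -     & 4z-79  & -      & 2z+37 & 1,4   & 12,12,12\\ \hline
{[55,58]} & 2z+7   & 4z-91 & 3z-44 & 4z-79  & -      & 2z+37 & 3,1,4 & 7,11,12,6\\
{[58,63]} & 2z+7   & 2z+25 & 3z-44 & -      & -      & 2z+37 & 3,1   & 12,11,12\\
{[63,65]} & 4z-119 & z+88  & 3z-38 & -      & 5z-176 & 3z-26 & 5,1,3 & 8,12,4,12\\
{[65,71]} & 2z+11  & 2z+23 & 3z-38 & -      & -      & 2z+39 & 1,3   & 12,10,12\\
{[71,73]} & 2z+11  & 2z+23 & 3z-38 & 4z-131 & -      & 2z+39 & 1,3   & 12,12,6
\end{array}
\]
\caption{Five agents on a circle of length $13$. Agent $a_i$ is at the
point $z \bmod 13$ at time $T_i(z)$. A dash means that $T_i$ is
undefined in the interior of the interval.}
\label{tab:schedule}
\end{table}

\begin{proof}
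We describe the motions by giving time as a function of position.
Table~\ref{tab:schedule} defines piecewise linear functions
$T_1,\ldots,T_5$ on $[0,73]$, or on parts of this interval. Extend them
by the rule
\begin{equation} \label{eq:shift}
T_i(z+73)=T_i(z)+159 .
\end{equation}
Each linear piece of $T_i$ instructs $a_i$ to be at the point
$z\bmod 13$ at time $T_i(z)$, for all $z$ in the closed interval of that
piece.

\smallskip
\emph{The instructions can be followed.}
Every piece of $T_i$ has slope at least $i$, so it describes a clockwise
motion of speed at most $1/i$. We must check that each piece begins at
the point of the circle where the preceding piece ends, and not at an
earlier time. Write $z\to z'\colon[t,t']$ if a piece ends at $z$ with
value $t$ and the next piece begins at $z'$ with value $t'$. The
function $T_2$ is continuous on $\RR$. Up to the
shift~\eqref{eq:shift}, the junctions of the other functions with
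$(z,t)\neq(z',t')$ are
\[
\begin{array}{l@{\quad}l@{\quad}l@{\quad}l}
a_1: & 13\to13\colon[38,40],   & 42\to42\colon[103,105], & 73\to73\colon[169,173];\\[2pt]
a_3: & 42\to55\colon[115,121], & 63\to63\colon[145,151], & 73\to86\colon[181,187];\\[2pt]
a_4: & 10\to23\colon[42,46],   & 26\to26\colon[58,70],   & 32\to45\colon[94,101],\\
     & 58\to71\colon[153,153]; & & \\[2pt]
a_5: & 13\to26\colon[50,55],   & 29\to42\colon[70,93],   & 50\to63\colon[133,139],\\
     & 65\to78\colon[149,169]. & &
\end{array}
\]
In each case $z\equiv z'\pmod{13}$ and $t\leq t'$, and we let the agent
stand still during $[t,t']$. This defines a legal motion of every agent
for all $t\in\RR$. By~\eqref{eq:shift}, after $159$ time units the whole
configuration is rotated by $73$, so $13\cdot159$ is a period.

\smallskip
\emph{The idle time is at most $12$.}
Fix $z\in[0,73]$ and a row of the table that contains it. The point
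$z\bmod 13$ is visited by $a_2$ at time $T_2(z)$, then by the agents in
the column ``order'' at their times $T_i(z)$, and then by $a_2$ again at
time $T_2(z+13)$. Within a row, the difference of two consecutive times
in this list is linear in $z$, so it suffices to evaluate it at the two
ends of the row. All these values are nonnegative, and the larger value
for each difference is recorded in the last column. For instance, in the
row $[6,8]$ the times are
\[ 2z,\qquad 5z-15,\qquad z+20,\qquad 4z+2,\qquad 2z+26, \]
and their differences are $3,11,0,12$ at $z=6$ and $9,3,6,8$ at $z=8$.

No entry of the last column exceeds $12$. Together
with~\eqref{eq:shift}, this shows that for every $z\in\RR$ the visits to
$z\bmod 13$ cut the time interval $[T_2(z),T_2(z+13)]$ into parts of
length at most $12$. The intervals $[T_2(z+13j),T_2(z+13j+13)]$,
$j\in\ZZ$, cover the time axis, and the lemma follows.
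\end{proof}

\begin{theorem} \label{thm:five}
On the unidirectional unit circle, five agents of harmonic speeds
$v_i=1/i$, $i=1,\ldots,5$, have a periodic schedule with idle time at
most $\frac{12}{13}=\frac{12}{13}\,\idle(\A_2)$.
\end{theorem}
\begin{proof}
Divide all lengths and times in Lemma~\ref{lem:table} by $13$. The
speeds do not change. Since $iv_i=1$ for all $i$, we have
$\idle(\A_2)=1$.
\end{proof}

\paragraph{Remark.}
The speeds need not be exactly harmonic. After a rescaling of time, the
same schedule gives any five agents an idle time of at most
$12/(13\min_i iv_i)$. So $\A_2$ is suboptimal whenever
$\min_i iv_i>\frac{12}{13}\max_i iv_i$.

\paragraph{What happens when two agents meet.}
We turn to lower bounds. When two agents meet, they leave a band of the
position-time diagram, one lap long, to the remaining agents. Measuring
how much of such a band a slower agent can cover is a device of Kawamura
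and Soejima~\cite{KS20}.

Call a point of the circle \emph{ordinary} if no agent stands at it
during a time interval of positive length. All but countably many points
are ordinary. For harmonic speeds on the unidirectional unit circle, two
visits of $a_i$ to the same ordinary point are at least $i$ time units
apart.

\begin{lemma} \label{lem:meet}
Let $k\in\{4,5\}$, and consider a schedule with idle time $I<1$ for $k$
agents of harmonic speeds on the unidirectional unit circle. If $a_2$
meets $a_1$ or $a_3$ at arbitrarily late times, then $k=5$ and
$I\geq 12/13$.
\end{lemma}
\begin{proof}
Put $r=1$ if $a_2$ meets $a_1$ at arbitrarily late times, and $r=2$
otherwise. Choose a sufficiently late meeting of $a_r$ and $a_{r+1}$,
and shift the coordinates so that it takes place at the point $0$ at
time $0$. Then the schedule is defined for $t\geq-2$, and if $r=2$, the
agents $a_1$ and $a_2$ do not meet for $t\geq -2$. Let $F_i(t)\in\RR$ be
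the continuous lift of the position of $a_i$ with $F_i(0)\in[0,1)$. It
is nondecreasing and $(1/i)$-Lipschitz, and $F_r(0)=F_{r+1}(0)=0$. If
$r=2$, then $F_2<F_1<F_2+1$ for $t\geq-2$.

For $x\in(0,1)$ consider the time window $W(x)=(rx-r,\,rx)$. If
$t\in W(x)$ and $i\geq r$, then
\[ x-1<F_i(t)-F_i(0)<x . \]
Hence neither $a_r$ nor $a_{r+1}$ visits $x$ during $W(x)$. Moreover,
$x-1<F_i(t)<x+1$ for every $i$; for $r=2$ and $i=1$ this follows from
$F_2<F_1<F_2+1$. So $a_i$ visits $x$ at a time $t\in W(x)$ only if
$F_i(t)=x$.

Let $J_i$ be the set of points $x\in(0,1)$ that $a_i$ visits during
$W(x)$, with $J_5=\emptyset$ if $k=4$. For an ordinary $x\in J_i$ the
time $t$ of this visit is unique, and we call
$\theta_i(x)=t-rx+r\in(0,r)$ its \emph{lag}. The speed limit gives
\begin{equation} \label{eq:lag}
\theta_i(x')-\theta_i(x)\geq (i-r)(x'-x)
\qquad\text{for ordinary points $x<x'$ of $J_i$.}
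\end{equation}

\smallskip
\emph{Case $r=1$.}
Every ordinary $x\in(0,1)$ receives a visit with lag in $(0,I]$ from
some $a_i$, $i\geq 3$. By~\eqref{eq:lag}, the points served in this way
by $a_i$ form a set of diameter at most $I/(i-1)$. Therefore
\[ 1\leq I\sum_{i=3}^k\frac1{i-1}. \]
The sum equals $5/6$ for $k=4$ and $13/12$ for $k=5$, and the claim
follows.

\smallskip
\emph{Case $r=2$.}
Since $2I<2$, every ordinary $x\in(0,1)$ belongs to at least two of the
sets $J_1,J_4,J_5$. If it belongs to exactly two, then its two lags
$\alpha\leq\beta$ satisfy $\alpha\leq I$, $\beta-\alpha\leq I$ and
$2-\beta\leq I$, whence
\begin{equation} \label{eq:two}
\alpha\in[2-2I,\,I] \qquad\text{and}\qquad \beta\in[2-I,\,2I].
\end{equation}

The functions $F_5(t)$ and $t-2F_5(t)+2$ are continuous and
nondecreasing. The times at which the first lies in $(0,1)$ and the
second in $(0,2)$ thus form an interval, and $J_5$ is its image under
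$F_5$. So $J_5$ is an interval, possibly empty, and its length is at
most $2/3$ by~\eqref{eq:lag}. The ordinary points of
$(0,1)\setminus J_5$ have $\theta_4\in[2-2I,2I]$, so
by~\eqref{eq:lag} they form a set of diameter at most $2I-1<1$.
Consequently $k=5$, and one of the endpoints of $J_5$ is $0$ or $1$. The
substitution $x\mapsto1-x$, $\theta_i\mapsto2-\theta_i$
preserves~\eqref{eq:lag} and~\eqref{eq:two}. We may therefore assume
that the endpoints of $J_5$ are $c$ and $1$, where $c\geq1/3$.

An ordinary point of $(0,c)$ is visited in its window by $a_1$ and $a_4$
only. Call it \emph{early} if $a_4$ comes first, and \emph{late}
otherwise. Let $x<x'$ be two such points of different kinds. As
$\theta_4$ is increasing, \eqref{eq:two} shows that $x$ is early and
$x'$ is late. Then $\theta_1(x)\geq2-I$ and $\theta_1(x')\leq I$, and
\eqref{eq:lag} with $i=1$ yields $x'-x\geq2-2I>0$. Since the ordinary
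points are dense, all of those in $(0,c)$ must be of the same kind.
Their lags $\theta_4$ thus lie in a single interval of length $3I-2$,
and \eqref{eq:lag} with $i=4$ gives
\begin{equation} \label{eq:left}
2c\leq 3I-2 .
\end{equation}

We have $\theta_4\geq2-2I$ at ordinary points arbitrarily close to $0$.
Hence $2>\theta_4(x)\geq2-2I+2x$ for every ordinary $x\in J_4$, and so
no ordinary point of $(I,1)$ lies in $J_4$. By~\eqref{eq:two}, these
points have $\theta_5\leq2I$. On the other hand, $\theta_5>0$ at the
ordinary points just to the right of $c$. Now \eqref{eq:lag} with $i=5$
gives
\begin{equation} \label{eq:right}
3(1-c)\leq 2I .
\end{equation}
From~\eqref{eq:left} and~\eqref{eq:right} we obtain
$1\leq\frac{3I-2}{2}+\frac{2I}{3}$, that is, $I\geq12/13$.
\end{proof}

\begin{proposition} \label{prop:tight}
For five agents of harmonic speeds on the unidirectional unit circle,
the minimum idle time among the schedules in which $a_2$ meets $a_1$ or
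$a_3$ at arbitrarily late times is exactly $12/13$.
\end{proposition}
\begin{proof}
The lower bound is Lemma~\ref{lem:meet}. In the schedule of
Lemma~\ref{lem:table}, agent $a_3$ stands at the point $55\bmod13$
during $[115,121]$, and $a_2$ passes there at time $T_2(55)=117$. By
periodicity, the schedule of Theorem~\ref{thm:five} is of the required
kind.
\end{proof}

Thus a better schedule for these five agents would have to keep the lap
counts of $a_1$, $a_2$ and $a_3$ within a constant of each other
forever. We do not know whether such a schedule exists.

\paragraph{The smallest counterexample.}
The ``if'' part of the next theorem is due to
Czyzowicz~\etal~\cite{CGKK11}. For completeness we derive it from
Lemma~\ref{lem:meet}.

\begin{theorem} \label{thm:threshold}
Algorithm $\A_2$ is optimal on the unidirectional circle for all speed
settings of $k$ agents if and only if $k\leq4$.
\end{theorem}
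\begin{proof}
Let $\ell=1$. For $k\geq5$ take harmonic speeds. Then $\idle(\A_2)=1$,
whereas the first five agents alone achieve $12/13$ by
Theorem~\ref{thm:five}.

For $k\leq4$ scale the speeds so that $\max_i iv_i=1$. Raising speed
limits and adding agents cannot increase the optimal idle time, so it
suffices to rule out a schedule with $I<1$ for four agents of harmonic
speeds. In such a schedule, by Lemma~\ref{lem:meet}, agent $a_2$
eventually meets neither $a_1$ nor $a_3$. Fix an ordinary point, and let
$n_i$ be the number of visits of $a_i$ to it up to time $t$. Then
$n_1-n_2$ and $n_3-n_2$ remain bounded as $t\to\infty$. Two consecutive
visits of $a_i$ are at least $i$ time units apart, and $I<1$, so at
least $i$ visits of other agents lie between them. For $i=3$ and $i=4$
this gives
\[ n_1+n_2+n_4\geq3(n_3-1) \qquad\text{and}\qquad
   n_1+n_2+n_3\geq4(n_4-1). \]
Hence $n_4\geq n_3-O(1)$ and $3n_3\geq4n_4-O(1)$. It follows that all
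$n_i$ are bounded. So the point is visited only finitely often, a
contradiction.
\end{proof}

\section{Open Fence Patrolling with a Given Speed Ratio} \label{sec:open}

We start from the pattern of Haeupler~\etal~\cite[Section~5]{HKMPP19},
which in turn builds on~\cite{KS20}: slow agents follow long zigzags,
slightly out of phase, and a fast agent sweeps along their turning
points. In~\cite{HKMPP19} a single fast agent serves the whole fence,
and the lengths of the fence and of the zigzags are tied to its speed.
We keep their pattern and split the sweep among a relay of fast agents.
This frees both lengths from the speeds, and the cost of the fast agents
and of the two ends of the fence becomes negligible.

\begin{lemma} \label{lem:relay}
Let $0<v\leq w$, let $d=\frac{vw}{v+w}$, and let $m$ be a positive
integer. Then $m^2+m+1$ agents of speed $v$ and $m$ agents of speed $w$
can patrol a segment of length $m^2d$ with idle time at most $1$.
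\end{lemma}
\begin{proof}
Say that a visit to the point $x$ at time $t$ has \emph{phase}
$u=t-x/w$. It suffices to show that at each point of $[0,m^2d]$ the
phases of the visits leave no gap longer than $1$ in $\RR$.

Cut the fence into $m$ blocks of length $md$, and assign an agent of
speed $w$ to each block. Since $d\leq w/2$, this agent crosses its block
at full speed in time $md/w\leq m/2$. So once in every $m$ time units it
can cross the block from left to right at full speed and come back. The
phase is constant during a crossing from left to right, and we time
these crossings so that their phases are the multiples of $m$. Every
point of the fence is then visited at all phases in $m\ZZ$.

Let $\varphi(u)\in[0,m]$ be the distance from $u$ to $2m\ZZ$. Index the
agents of speed $v$ by $j=-m,\ldots,m^2$. Agent $j$ follows the
trajectory with parameter $u\in\RR$ given by
\[ x_j(u)=d\,\bigl(j+\varphi(u)\bigr), \qquad t_j(u)=u+x_j(u)/w . \]
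Away from the breakpoints we have $|x_j'|=d$ and
$t_j'\geq1-d/w=d/v$. This is therefore a motion, defined for all times,
of speed at most $v$. While the trajectory is outside the fence, the
agent waits at the nearest endpoint.

Consider a point $x=dy$, where $0\leq y\leq m^2$. If $y-\varphi(u)$ is
an integer $j$, then $-m\leq j\leq m^2$, and agent $j$ visits $x$ at
phase $u$. On each interval $[qm,(q+1)m]$, $q\in\ZZ$, the function
$\varphi$ is linear with slope $\pm1$. So these phases include all
elements of a translate of $\ZZ$ that lie in the interval. Together with
the phases $qm$ and $(q+1)m$, they cut the interval into parts of length
at most $1$.
\end{proof}

\begin{theorem} \label{thm:open}
{\rm (i)} Let $s\geq1$. The infimum of $\rho$ over all schedules on an
open fence, with any number of agents and speed ratio at most $s$, equals
$\frac{s+1}{2s}$. It is approached by agents of the speeds $1$ and $s$.

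\noindent {\rm (ii)} Let $v_1\geq\ldots\geq v_k>0$ and
$D=\sum_{i=1}^k\frac{v_1v_i}{v_1+v_i}$. Let $L_N$ be the supremum of the
lengths of the segments that can be patrolled with idle time at most $1$
by $N$ copies of each of these $k$ agents. Then
\[ \left(1-\frac{2(k+1)}{\sqrt N}\right)ND\leq L_N\leq ND . \]
\end{theorem}
\begin{proof}
(i) Scale lengths and times so that the idle time is $1$. Then
$\rho=\sum_i v_i/(2\ell)$. Since $v_i\geq v_1/s$, the $i$th term
of~\eqref{eq:HKMPP} is at most $\frac{s}{s+1}v_i$, and so
$\rho\geq\frac{s+1}{2s}$. Conversely, Lemma~\ref{lem:relay} with $v=1$
and $w=s$ gives schedules with
\[ \rho\leq\frac{m^2+m+1+sm}{2m^2}\cdot\frac{s+1}{s}
   \underset{m\to\infty}{\longrightarrow}\frac{s+1}{2s}. \]

(ii) The upper bound is~\eqref{eq:HKMPP}. For the lower bound we may
assume that $\sqrt N>2(k+1)$. Put $m=\lfloor\sqrt N\rfloor-k$. Apply
Lemma~\ref{lem:relay} with $v=v_i$ and $w=v_1$ for $i=1,\ldots,k$, and
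place the $k$ segments end to end. This uses at most
\[ m^2+m+1+km\leq(m+k)^2\leq N \]
copies of each agent. The total length is $m^2D$, and
$m^2\geq(\sqrt N-k-1)^2\geq N-2(k+1)\sqrt N$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{CGKK11}
J.~Czyzowicz, L.~G\k{a}sieniec, A.~Kosowski, and E.~Kranakis,
Boundary patrolling by mobile agents with distinct maximal speeds,
in \emph{Proc.\ 19th European Symposium on Algorithms (ESA 2011)},
LNCS 6942, Springer, 2011, pp.~701--712.

\bibitem{DGT14}
A.~Dumitrescu, A.~Ghosh, and Cs.~D.~T\'oth,
On fence patrolling by mobile agents,
\emph{Electron.\ J.\ Combin.} \textbf{21(3)} (2014), P3.4.
Theorem numbers refer to arXiv:1401.6070.

\bibitem{HKMPP19}
B.~Haeupler, F.~Kuhn, A.~Martinsson, K.~Petrova, and P.~Pfister,
Optimal strategies for patrolling fences,
in \emph{Proc.\ 46th International Colloquium on Automata, Languages,
and Programming (ICALP 2019)}.
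Theorem and section numbers refer to arXiv:1809.06727.

\bibitem{KK15}
A.~Kawamura and Y.~Kobayashi,
Fence patrolling by mobile agents with distinct speeds,
\emph{Distributed Computing} \textbf{28} (2015), 147--154.

\bibitem{KS20}
A.~Kawamura and M.~Soejima,
Simple strategies versus optimal schedules in multi-agent patrolling,
\emph{Theoret.\ Comput.\ Sci.} \textbf{839} (2020), 195--206;
arXiv:1411.6853.

\end{thebibliography}

\end{document}
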